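\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mf}{\mathfrak}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\BFNL}{\mathsf{BFNL}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nxt}{\triangleright}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The Complexity of Eliminating Negation in Boolean Nonassociative Lambek Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Eliminating Negation in Boolean Nonassociative Lambek Calculus}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a formula of Boolean Nonassociative Lambek Calculus ($\BFNL$) is equivalent, under a finite set $\Phi$ of assumptions, to a formula without negation (the constants $\bot,\top$ being allowed). The problem is PSPACE-complete when $\Phi$ is empty, and EXPTIME-complete when $\Phi$ is negation-free and part of the input. In contrast, it is undecidable for one fixed set $\Phi$ in which negation is applied only to a single propositional letter. For this set, no computable function bounds the length of the shortest negation-free equivalent. The undecidability persists when empty antecedents, exchange, the constant $1$, or the modalities of $\mathsf{K,T,K4,S4,S5}$ are added to the calculus.
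\end{abstract}

\section{Introduction and Preliminaries}

Lambek's nonassociative calculus \cite{Lam61} is the logic of a product and its two residuals. Adding distributive conjunction and disjunction gives $\mathsf{DFNL}$, adding also $\bot$ and $\top$ gives $\mathsf{BDFNL}$, and adding a Boolean negation gives $\BFNL$. Buszkowski and Farulewski \cite{BF09} proved that the consequence relations of these systems are decidable. Lin and Ma \cite{LM14} obtained PSPACE lower bounds. Later, Shkatov and Van Alten \cite{SV19} showed that consequence in $\mathsf{BDFNL}$ is EXPTIME-complete, and P{\l}aczek \cite{Pla25} gave an exponential-time procedure for $\BFNL$. To pass from the Boolean calculus to the distributive ones, Lin and Ma trade each formula $\neg A$ for a fresh letter $p_A$, and add assumptions whose purpose is to make $p_A$ the complement of $A$. This is cheap, but it changes the set of assumptions.

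We ask when negation can be removed without such a change. Call a formula $A$ \emph{eliminable over} $\Phi$ if there is a negation-free formula $B$, i.e., a formula of $\mathsf{BDFNL}$, with $\Phi\vdash_{\BFNL}A\Leftrightarrow B$. For example, $(p\backslash\bot)\wedge((\neg p)\backslash q)$ is eliminable over $\emptyset$, being equivalent to $(p\backslash\bot)\wedge(\top\backslash q)$. Eliminability is not monotonicity: $p\backslash q$ is not monotone in $p$, while $\neg(\top\cdot\neg p)$ is monotone in $p$ and is not eliminable over $\emptyset$. We prove that over negation-free assumptions eliminability is as hard as derivability and no harder: it is PSPACE-complete for $\Phi=\emptyset$ and EXPTIME-complete when $\Phi$ is part of the input (Theorem~\ref{thm:dec}). Once the assumptions may contain the negation of one letter, it becomes undecidable, already for a fixed $\Phi$ (Theorem~\ref{thm:undec}), although derivability from $\Phi$ remains decidable.

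To our knowledge this decision problem has not been considered before. Its model-theoretic background is known. Kurtonina and de Rijke \cite{KR97} characterized negation-free modal languages by directed simulations, Restall \cite{Res00} treated substructural languages, and Badia \cite{Bad16} characterized the relevant fragment of first-order logic in the same way. These results do not give algorithms. For ordinary modal logic, monotonicity and several related preservation properties reduce to validity; see \cite{BCY26}. The closest work we know on decision problems is that of Kuijer, Tan, Wolter and Zakharyaschev \cite{KTWZ25} on removing counting from graded modal logics. They decide definability by comparing a model with a canonical expansion of it. For logics with nominals and inverses, they prove relative definability undecidable by letting a bisimulation synchronize two structures. Both general ideas reappear below, with different constructions. Our ordered set of colours is akin to the ordered alphabets with which Kuperberg \cite{Kup21} proved positive first-order definability of regular languages undecidable.

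The rest of this section fixes notation and recalls the preservation theorem. Section 2 treats negation-free assumptions, by reducing eliminability to satisfiability in models with two ternary relations. Section 3 reduces a tiling problem to eliminability over a fixed set of assumptions. Section 4 carries the undecidability over to the variants of $\BFNL$ considered in \cite{LM14}.

Formulae are given by
\[
A::=p\mid\bot\mid\top\mid\neg A\mid A\wedge A\mid A\vee A\mid A\cdot A\mid A\backslash A\mid A/A .
\]
Throughout, $\Phi$ is a finite set of sequents $B\Imp C$, not closed under substitution. On such sequents, $\BFNL$ amounts to the laws of Boolean algebras together with the rules making $A\cdot B\Imp C$, $B\Imp A\backslash C$ and $A\Imp C/B$ interderivable. Antecedents are nonempty until Section 4.

A \emph{model} is $\mf M=(W,R,V)$ with $W\neq\emptyset$, $R\subseteq W^3$ and $V$ a valuation. We write $t=(t_1,t_2,t_3)$ for triples and call $1,2,3$ \emph{positions}. For a position $i$, with remaining positions $j<k$, put
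\[
x\models\dia i(B,C)\quad\text{iff}\quad\text{there is $t\in R$ with $t_i=x$, $t_j\models B$ and $t_k\models C$.}
\]
The Boolean connectives are read classically, and
\[
B\cdot C\ \text{ as }\ \dia1(B,C),\qquad C/B\ \text{ as }\ \neg\dia2(\neg C,B),\qquad B\backslash C\ \text{ as }\ \neg\dia3(\neg C,B).
\]
This is the usual ternary semantics, and each $\dia i$ is definable in $\BFNL$. A sequent $B\Imp C$ is true in $\mf M$ if $C$ holds wherever $B$ does. A \emph{$\Phi$-model} is a model in which all members of $\Phi$ are true. We use three known results.

\begin{thm}\label{thm:known}
\begin{enumerate}
\item[(a)] $\Phi\vdash_{\BFNL}B\Imp C$ iff $B\Imp C$ is true in all $\Phi$-models, and this relation is decidable \cite{JT51,BF09}.
\item[(b)] Deciding whether a formula holds at all points of all models is PSPACE-hard \cite{LM14}.
\item[(c)] Deciding, for negation-free $\Phi$, $B$ and $C$, whether $B\Imp C$ is true in all $\Phi$-models is EXPTIME-hard \cite{SV19}.
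\end{enumerate}
\end{thm}

Part (c) is stated in \cite{SV19} for the quasi-equational theory of bounded residuated distributive lattice-ordered groupoids. These are the algebras that embed into the powerset algebras of ternary frames.

A map $h$ between models is a \emph{bounded morphism} if $x$ and $h(x)$ satisfy the same letters, $h$ sends triples of the first model to triples of the second, and every triple $s$ of the second with $s_i=h(x)$ is the image of a triple $t$ of the first with $t_i=x$. Then $x$ and $h(x)$ satisfy the same formulae.

For a binary relation $\preceq$, let $\preceq_2$ and $\preceq_3$ be $\preceq$ itself, and let $\preceq_1$ be its \emph{converse}. A relation $\preceq$ on $W$ is a \emph{directed simulation} on $\mf M$ if
\begin{enumerate}
\item[(S1)] whenever $x\preceq y$, every letter true at $x$ is true at $y$;
\item[(S2)] whenever $t\in R$ and $v\preceq_i t_i$, there is $t'\in R$ with $t'_i=v$ and $t_j\preceq_j t'_j$ for both $j\neq i$.
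\end{enumerate}
It \emph{preserves} $A$ if $x\preceq y$ and $x\models A$ imply $y\models A$. When $\preceq$ is a preorder, we write $s\sqsubseteq t$ if $s_j\preceq_j t_j$ for all three positions $j$.

The next lemma is the preservation theorem of \cite{KR97,Res00,Bad16} in the form that we need. We include the standard proof.

\begin{lem}\label{lem:pres}
Directed simulations preserve negation-free formulae. Hence, if $A$ is eliminable over $\Phi$, every directed simulation on a $\Phi$-model preserves $A$. If $A$ is not eliminable over $\Phi$, some $\Phi$-model has a directed simulation which is a preorder and does not preserve $A$.
\end{lem}
\begin{proof}
The first claim follows by induction, using (S2) at positions $1$, $2$, $3$ for $\cdot$, $/$, $\backslash$ respectively.

Let $A$ not be eliminable. By first-order compactness, some point $y$ of a $\Phi$-model refutes $A$ and satisfies all negation-free consequences of $A$ over $\Phi$. A finite disjunction of negation-free formulae false at $y$ is not such a consequence. So, by compactness again, some point $x$ of a $\Phi$-model satisfies $A$ and refutes all negation-free formulae false at $y$. Take an $\omega$-saturated elementary extension of the disjoint union of the two models. In it, let $u\preceq v$ mean that all negation-free formulae true at $u$ are true at $v$. This preorder satisfies (S1), and $x\preceq y$.

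For (S2), let $F_2=F_3$ be the set of negation-free formulae and $F_1$ the set of their negations. Up to equivalence, these sets are closed under finite conjunctions. Moreover, $u\preceq_i v$ iff all members of $F_i$ true at $u$ are true at $v$. Let $t\in R$ and $v\preceq_i t_i$, and let $j<k$ be the other positions. If $B\in F_j$ holds at $t_j$ and $C\in F_k$ holds at $t_k$, then $\neg\dia i(B,C)$ fails at $t_i$. This formula is equivalent to a member of $F_i$, so it fails at $v$. Saturation now gives the required $t'$. \qed
\end{proof}

For instance, let $W=\{x,y,z\}$ and $R=\{(y,z,z)\}$, with all letters false. Then $\{(x,y)\}$ is a directed simulation that does not preserve $\neg(\top\cdot\neg p)$.

\section{Decidable Elimination Problem under Negation-Free Assumptions}

In this section we show that, for negation-free $\Phi$, it is enough in Lemma~\ref{lem:pres} to test directed simulations whose connected components have three points. Such a component can be described at a single point of another model. We begin by closing the ternary relation downwards.

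\begin{lem}\label{lem:closure}
Let the preorder $\preceq$ be a directed simulation on $\mf M=(W,R,V)$. Put $\overline R=\{s\mid s\sqsubseteq r\text{ for some }r\in R\}$ and $\overline{\mf M}=(W,\overline R,V)$.
\begin{enumerate}
\item[(a)] For each $s\in\overline R$ and each position $i$ there is $r\in R$ with $s\sqsubseteq r$ and $r_i=s_i$.
\item[(b)] Each point satisfies the same negation-free formulae in $\mf M$ and in $\overline{\mf M}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), take $t\in R$ with $s\sqsubseteq t$, apply (S2) to $t$ and $s_i\preceq_i t_i$, and use transitivity. Part (b) is by induction. Since $R\subseteq\overline R$, only the new triples need attention. If $s\in\overline R$ witnesses $B\cdot C$ at $s_1$, then so does the triple $r$ given by (a) for $i=1$, because $\preceq$ preserves $B$ and $C$. If $s$ refutes $C/B$ at $s_2$, take $r$ for $i=2$. From $s_3\preceq r_3$ and $r_1\preceq s_1$ we get $r_3\models B$ and $r_1\not\models C$. The case of $B\backslash C$ is symmetric. \qed
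\end{proof}

Take a new letter $\ell$, and a new letter $p'$ for each old letter $p$. A \emph{double model} is $\mf K=(U,S,T,V)$, where $S,T\subseteq U^3$ and $V$ interprets the old and the new letters. A point $u$ is \emph{low at} $2$ and at $3$ if $u\models\ell$, and it is \emph{low at} $1$ if $u\not\models\ell$. A position $j$ of a triple $t$ is \emph{low} if $t_j$ is low at $j$. Put
\[
S^+=S\cup\{t\in T\mid t\text{ has exactly two low positions}\}.
\]
We define a model $\mf K^\dag$ with three points $u^0,u^1,u^2$ for each $u\in U$. An old letter $p$ holds at $u^0$ and at $u^1$ iff $u\models p$. It holds at $u^2$ iff $u$ satisfies
\[
p^2:=(\ell\wedge p\wedge p')\vee(\neg\ell\wedge(p\vee p')).
\]
The triples of $\mf K^\dag$ are:
\begin{enumerate}
\item[(R1)] $(t_1^0,t_2^0,t_3^0)$, for $t\in S^+$;
\item[(R2)] $(t_1^{e_1},t_2^{e_2},t_3^{e_3})$, for $t\in S^+$ and $e_1,e_2,e_3\in\{1,2\}$ such that $e_j=2$ only if position $j$ of $t$ is low;
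\item[(R3)] $(t_1^2,t_2^2,t_3^2)$, for $t\in T$ with at least two low positions.
\end{enumerate}
Let $\preceq^\dag$ consist of the pairs $(u^0,u^1)$ and $(u^1,u^0)$ for all $u$, the pairs $(u^2,u^0)$ for $u\models\ell$, and the pairs $(u^0,u^2)$ for $u\not\models\ell$. Thus $u^2\preceq^\dag_i u^0$ iff $u$ is low at $i$, and $u^0\preceq^\dag_i u^2$ iff it is not.

\begin{lem}\label{lem:sound}
For every double model $\mf K$, the relation $\preceq^\dag$ is a directed simulation on $\mf K^\dag$.
\end{lem}
\begin{proof}
(S1) is immediate. For (S2), consider a triple of $\mf K^\dag$ arising from $t$, and a point $v$ that is $\preceq_i^\dag$-below its $i$th member.

In case (R1), either $v=t_i^1$, or $v=t_i^2$ and position $i$ is low. Take the (R2)-triple with $v$ at position $i$ and $t_j^1$ at the other positions $j$.

In case (R2) we must have $e_i=1$ and $v=t_i^0$, since nothing is $\preceq_i^\dag$-below $t_i^2$ when position $i$ is low. Take $(t_1^0,t_2^0,t_3^0)$, and note that $t_j^{e_j}\preceq^\dag_j t_j^0$ for all $j$.

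In case (R3), for the same reason, position $i$ is not low and $v=t_i^0$. The other two positions are then low, so $t\in S^+$. Again take $(t_1^0,t_2^0,t_3^0)$. \qed
\end{proof}

\begin{lem}\label{lem:crit}
Let $\Phi$ be negation-free. A formula $A$ is not eliminable over $\Phi$ iff there are a double model $\mf K$ and a point $u$ of $\mf K$ such that $\mf K^\dag$ is a $\Phi$-model and one of the following holds:
\begin{enumerate}
\item[(i)] $u\models\ell$, $u^2\models A$ and $u^0\not\models A$;
\item[(ii)] $u\not\models\ell$, $u^0\models A$ and $u^2\not\models A$.
\end{enumerate}
\end{lem}
\begin{proof}
The `if' part follows from Lemmas~\ref{lem:pres} and~\ref{lem:sound}. Conversely, let $A$ not be eliminable. Lemma~\ref{lem:pres} gives a $\Phi$-model $\mf M$, a directed simulation $\preceq$ on it which is a preorder, and points $x\preceq y$ with $x\models A$ and $y\not\models A$. Since $\Phi$ is negation-free, $\overline{\mf M}$ is a $\Phi$-model by Lemma~\ref{lem:closure}(b). Put
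\[
U=\{(a,b,-)\mid a\preceq b\}\cup\{(a,b,+)\mid b\preceq a\}.
\]
At $(a,b,\sigma)$, let $\ell$ hold iff $\sigma$ is $-$, let $p$ hold iff $b\models p$, and let $p'$ hold iff $a\models p$. If this point is low at $i$ then $a\preceq_i b$, and otherwise $b\preceq_i a$. Conversely, if $a\preceq_i b$, there is a point with first two components $a,b$ that is low at $i$. Denote it by $[a,b]_i$. For $t\in U^3$, let $a(t)$ and $b(t)$ be the triples of first and of second components. Complete the definition of $\mf K$ by
\begin{align*}
S&=\{t\mid b(t)\in R\},\\
T&=\{t\mid a(t)\in\overline R\text{, and either $t\in S$ or all positions of $t$ are low}\}.
\end{align*}
Then $S^+=S$. Define a map $h$ from $\mf K^\dag$ to the disjoint union of $\mf M$ and $\overline{\mf M}$ as follows. For $u=(a,b,\sigma)$,
\[
h(u^0)=b\text{ in }\mf M,\qquad h(u^1)=b\text{ in }\overline{\mf M},\qquad h(u^2)=a\text{ in }\overline{\mf M}.
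\]
We claim that $h$ is a bounded morphism. It respects letters, for $u^2$ by (S1). The image of an (R1)-triple is $b(t)\in R$. The image of an (R2)-triple is $\sqsubseteq b(t)$, hence in $\overline R$. The image of an (R3)-triple is $a(t)\in\overline R$.

It remains to lift triples. Fix $u=(a,b,\sigma)$ and a position $i$. In each case we put $t_i=u$ and define $t_j$ for the two positions $j\neq i$.
\begin{itemize}
\item At $u^0$, let $r\in R$ with $r_i=b$. Put $t_j=[r_j,r_j]_j$. Then $t\in S$, and (R1) gives a triple with image $r$.
\item At $u^1$, let $s\in\overline R$ with $s_i=b$. By Lemma~\ref{lem:closure}(a) there is $r\in R$ with $r_i=b$ and $s_j\preceq_j r_j$. Put $t_j=[s_j,r_j]_j$. Then $t\in S$, and (R2) with $e_i=1$ and $e_j=2$ gives a triple with image $s$.
\item At $u^2$, with $u$ not low at $i$, let $s\in\overline R$ with $s_i=a$. Since $b\preceq_i a$, replacing $s_i$ by $b$ gives a member of $\overline R$. Choose $r$ and $t$ for that member as in the previous case. Then $t\in S$ and $a(t)=s$, so $t\in T$, and (R3) gives a triple with image $s$.
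\item At $u^2$, with $u$ low at $i$, let $s\in\overline R$ with $s_i=a$. Put $t_j=[s_j,s_j]_j$. All positions of $t$ are low and $a(t)=s$, so (R3) applies again.
\end{itemize}
This proves the claim, and so $\mf K^\dag$ is a $\Phi$-model. If $\overline{\mf M},x\models A$, then $u=(x,y,-)$ satisfies (i). Otherwise $u=(x,x,+)$ satisfies (ii). \qed
\end{proof}

\emph{Double formulae} are built from the old and new letters by the Boolean connectives and six operators $\dia i^S$, $\dia i^T$. These are interpreted in double models like $\dia i$, with $S$ or $T$ in place of $R$. The \emph{size} of a double formula is its number of distinct subformulae, and repeated subformulae are stored only once.

\begin{lem}\label{lem:trans}
From a formula $B$ one can compute in polynomial time double formulae $B^0,B^1,B^2$ such that $\mf K,u\models B^e$ iff $\mf K^\dag,u^e\models B$, for all $\mf K$, $u$ and $e$.
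\end{lem}
\begin{proof}
Write $B$ in terms of the operators $\dia i$. Let $p^0=p^1=p$, let $p^2$ be as above, and let the translations commute with the Boolean connectives. By (R1)--(R3), for fixed $e_1,e_2,e_3$ the statement that $(t_1^{e_1},t_2^{e_2},t_3^{e_3})$ is a triple of $\mf K^\dag$ is a fixed disjunction of conditions
\[
t\in X,\qquad t_1\models\lambda_1,\qquad t_2\models\lambda_2,\qquad t_3\models\lambda_3,
\]
where $X\in\{S,T\}$ and $\lambda_1,\lambda_2,\lambda_3\in\{\ell,\neg\ell\}$. Let $(\dia i(C,D))^e$ be the disjunction of the formulae
\[
\lambda_i\wedge\dia i^X(\lambda_j\wedge C^{e_j},\ \lambda_k\wedge D^{e_k})
\]
over all $e_1,e_2,e_3$ with $e_i=e$ and all the corresponding conditions, where $j<k$ are the other positions. Correctness follows by induction. Each subformula of $B$ contributes a bounded number of new subformulae. \qed
\end{proof}

The next lemma is a routine combination of type elimination \cite{Pra79} and depth-bounded search \cite{Lad77}.

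\begin{lem}\label{lem:sat}
Given double formulae $F$ and $G$, one can decide in exponential time whether $F$ holds somewhere in a double model in which $G$ holds everywhere. For fixed $G$, polynomial space suffices.
\end{lem}
\begin{proof}
A \emph{type} on a subformula-closed set is an assignment of truth values to its members that respects the Boolean connectives. A triple $(\tau_1,\tau_2,\tau_3)$ of types is \emph{$X$-coherent} if no formula $\dia i^X(B,C)$ is false in $\tau_i$ while $B$ is true in $\tau_j$ and $C$ is true in $\tau_k$. A \emph{witness} for a formula $\dia i^X(B,C)$ true in $\tau$ is an $X$-coherent triple with $\tau_i=\tau$, $B$ true in $\tau_j$ and $C$ true in $\tau_k$.

Let $\Sigma$ be the set of subformulae of $G$. Start with all types on $\Sigma$ that make $G$ true. Repeatedly delete a type if one of its true formulae $\dia i^X(B,C)$ has no witness among the remaining types. This takes time exponential in the size of $G$. No type realized in a double model where $G$ holds everywhere is deleted. The survivors, if there are any, form with the coherent triples a double model $\mf E$ in which each type is realized at itself.

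Let $\Sigma_n$ consist of $\Sigma$ and the subformulae of $F$ of modal depth at most $n$. A type on $\Sigma_n$ is \emph{$n$-good} if its restriction to $\Sigma$ survives and, when $n>0$, each of its true formulae $\dia i^X(B,C)$ has a witness whose other two members are $(n-1)$-good. Let $N$ be the modal depth of $F$. We claim that the answer is positive iff some $N$-good type makes $F$ true.

Types realized in a double model where $G$ holds everywhere are good, which gives one direction. For the other, unfold an $N$-good type into a finite tree, with two new nodes for each chosen witness. At each node of level $0$ attach a fresh copy of $\mf E$, identifying the node with the restriction of its type to $\Sigma$. All triples are coherent, and every true formula $\dia i^X(B,C)$ has a witness. Moreover, if $\dia i^X(B,C)$ is in the domain of the type of a node, then $B$ and $C$ are in the domains of the types of all nodes sharing a triple with it. By induction on formulae, every node realizes its type.

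Given the table of survivors, goodness is tested by a recursion of depth $N$ which stores three types per call. This takes exponential time and polynomial additional space. For fixed $G$ the table is fixed. \qed
\end{proof}

For the lower bounds we use a fresh letter, as is usual for such problems (cf.\ \cite{BCY26}).

\begin{lem}\label{lem:hard}
Let $q$ be a letter occurring neither in $A$ nor in $\Phi$. Then $A\wedge\neg q$ is eliminable over $\Phi$ iff $A$ holds at no point of any $\Phi$-model.
\end{lem}
\begin{proof}
If $A$ holds at no such point, $A\wedge\neg q$ is equivalent to $\bot$. Suppose that $A$ holds at $x$ in a $\Phi$-model $(W,R,V)$. Pull $R$ and $V$ back along the projection $W\times\{0,1\}\to W$, but make $q$ true exactly on $W\times\{1\}$. Apart from $q$, the projection is a bounded morphism, so we obtain a $\Phi$-model. The pairs $((w,e),(w,e'))$ with $e\leq e'$ form a directed simulation. The formula $A\wedge\neg q$ holds at $(x,0)$ and fails at $(x,1)$. \qed
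\end{proof}

\begin{thm}\label{thm:dec}
Deciding whether a formula is eliminable over a negation-free set $\Phi$ is EXPTIME-complete when $\Phi$ is part of the input. It is in PSPACE for every fixed negation-free $\Phi$, and PSPACE-complete for $\Phi=\emptyset$.
\end{thm}
\begin{proof}
Let $G$ be the conjunction of the formulae $\neg B^e\vee C^e$ for $(B\Imp C)\in\Phi$ and $e\in\{0,1,2\}$. It depends only on $\Phi$. Let
\[
F=(\ell\wedge A^2\wedge\neg A^0)\vee(\neg\ell\wedge A^0\wedge\neg A^2).
\]
By Lemmas~\ref{lem:crit} and~\ref{lem:trans}, $A$ is not eliminable iff $F$ holds somewhere in a double model in which $G$ holds everywhere. Lemma~\ref{lem:sat} gives the upper bounds. By Lemma~\ref{lem:hard}, a sequent $B\Imp C$ is true in all $\Phi$-models iff $B\wedge\neg C\wedge\neg q$ is eliminable over $\Phi$, where $q$ is fresh. So the lower bounds follow from Theorem~\ref{thm:known}(b) and (c). \qed
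\end{proof}

\begin{remark}
The hypothesis on $\Phi$ was used only once, to see that $\overline{\mf M}$ is a $\Phi$-model. An assumption containing negation can forbid a triple while permitting a $\sqsubseteq$-larger one. The next section exploits this.
\end{remark}

\section{Undecidable Elimination Problem under Fixed Assumptions}

In this section we construct a set $\Phi_0$ such that a directed simulation violating a certain formula must contain arbitrarily large grids. The rows of a grid are paths in the ternary relation, and its columns are zigzags $x\preceq x'\succeq x''\preceq\cdots$. Condition (S2) copies a row from left to right at position $1$, and from right to left at position $3$. The difficulty is that copying back may simply return the previous row. We use position $2$ to prevent this.

A \emph{tiling system} is a finite set $D$ of tiles with relations $\mathsf H,\mathsf V\subseteq D^2$. A \emph{tiling} is a map $\tau:\mathbb N^2\to D$ with $(\tau(n,k),\tau(n+1,k))\in\mathsf H$ and $(\tau(n,k),\tau(n,k+1))\in\mathsf V$ for all $n,k$. It \emph{extends} a word $w=w_0\cdots w_l$ over $D$ if $\tau(n,0)=w_n$ for $n\leq l$. Call $w$ \emph{initial} if there is no tile $d$ with $(d,w_0)\in\mathsf V$. We need the following form of the standard encoding of computations by tilings.

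\begin{lem}\label{lem:tiles}
There is a tiling system for which the set of initial words extended by no tiling is $\Sigma^0_1$-hard.
\end{lem}
\begin{proof}
Fix a deterministic Turing machine with a one-way infinite tape and a $\Sigma^0_1$-complete halting problem. Write configurations as infinite words, with the state attached to the scanned symbol and with a left marker $\#$ that is never scanned. The next content of a cell is a function $f(a,b,c)$ of its content $b$ and the contents $a,c$ of its neighbours, where $f(a,\#,c)=\#$ for all $a,c$. Add two symbols $\#_0$ and $\flat$, which $f$ reads as $\#$ and as the blank respectively, and which $f$ never outputs.

The tiles are the triples $(a,b,c)$ such that $b$ carries no halting state and $b=\flat$ implies $c=\flat$. Let $\mathsf H$ consist of the pairs of tiles of the form $((a,b,c),(b,c,c'))$. Let $(d,d')\in\mathsf V$ iff the middle symbol of $d'$ is $f(d)$. For a starting configuration $\#a_1\cdots a_r$ followed by blanks, let $w$ list the factors of length three of $\#\#_0a_1\cdots a_r\flat\flat$ from left to right. This word is initial. In a tiling extending $w$, the middle symbols of row $k$ spell the $k$th configuration. Conversely, an infinite computation yields such a tiling. So no tiling extends $w$ iff the machine halts. \qed
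\end{proof}

Fix this tiling system. \emph{Phases} are integers modulo $4$. For even $k$ put $i_k=1$, $j_k=3$ and $[x,y,z]_k=(x,y,z)$. For odd $k$ put $i_k=3$, $j_k=1$ and $[x,y,z]_k=(z,y,x)$. Thus $[x,y,z]_k$ has $x$ at position $i_k$ and $z$ at position $j_k$.

The \emph{colours} are $m$, $o$, $\alpha$, $\beta$, two colours $\gamma_k,\eta_k$ for each phase $k$, and the \emph{tile colours} $(d,k)$ for $d\in D$ and each phase $k$. They are partially ordered, and the strict inequalities are exactly the following, where $(d,d')$ ranges over $\mathsf V$:
\[
\begin{array}{lll}
\alpha<\beta;\qquad & (d,k)<(d',k+1)\ \text{ and }\ \gamma_k<\eta_k\quad & \text{for even }k;\\[2pt]
 & (d',k+1)<(d,k)\ \text{ and }\ \eta_k<\gamma_k\quad & \text{for odd }k.
\end{array}
\]
Call $\beta,\eta_0,\eta_2,\gamma_1,\gamma_3$ and the tile colours of odd phase \emph{upper}, and the other colours \emph{lower}. If $b<c$, then $b$ is lower and $c$ is upper.

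Let $P$ consist of a letter $p_c$ for each colour $c$ and one more letter $q$. The \emph{label} of $c$ consists of the letters $p_b$ with $b\leq c$, together with $q$ if $c$ is upper. Then $b\leq c$ iff the label of $b$ is included in that of $c$. A point \emph{has colour} $c$ if the letters of $P$ true at it form the label of $c$. A point of colour $(d,k)$ has \emph{tile} $d$ and \emph{phase} $k$. Put $\chi_c=p_c$ for upper $c$, and $\chi_c=p_c\wedge\neg q$ for lower $c$. A point that has a colour satisfies $\chi_c$ iff that colour is $c$.

The following triples of colours are \emph{forbidden}:
\begin{enumerate}
\item[(F1)] $(a,m,c)$ where $a$ or $c$ is a tile colour, unless $a=(d,k)$ and $c=(d',k)$ for some $k$ and some $(d,d')\in\mathsf H$;
\item[(F2)] $[g,\alpha,\gamma_k]_k$ and $[g,\alpha,\eta_k]_k$, where $g$ is a tile colour of phase $k+1$;
\item[(F3)] $[g,\beta,\gamma_k]_k$, where $g$ is a tile colour of phase $k$ or $k+1$.
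\end{enumerate}
The set $\Phi_0$ consists of the following sequents:
\begin{enumerate}
\item[(A1)] $\bigwedge X\Imp\bigvee(P\setminus X)$, for each $X\subseteq P$ that is not a label;
\item[(A2)] $\chi_a\wedge(\chi_b\cdot\chi_c)\Imp\bot$, for each forbidden $(a,b,c)$;
\item[(A3)] $\chi_g\Imp p_m\cdot\top$, for each tile colour $g$;
\item[(A4)] for each tile colour $g$ of phase $k$, the sequent $\chi_g\Imp\chi_\alpha\cdot\chi_{\gamma_k}$ if $k$ is even, and the sequent $\chi_g\wedge(\chi_\alpha\backslash\bigvee_{c\neq\gamma_k}\chi_c)\Imp\bot$ if $k$ is odd.
\end{enumerate}
Negation occurs in $\Phi_0$ only in the subformula $\neg q$. The sequents (A1) and (A2) say that every point has a colour and that no triple of $R$ has forbidden colours. The sequents (A3) and (A4) say that every point $x$ of phase $k$ lies in a triple $(x,y,z)$ with $y$ of colour $m$, and in a triple $[x,y,z]_k$ with $y$ of colour $\alpha$ and $z$ of colour $\gamma_k$.

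For nonempty words over $D$, define
\[
B_d=p_{(d,0)},\qquad B_{dw}=p_{(d,0)}\wedge(p_m\cdot B_w),\qquad A_w=B_w\wedge\neg q .
\]

In the next two lemmas, $\preceq$ is a directed simulation on a $\Phi_0$-model. By (S1), $x\preceq y$ implies that the colour of $x$ is at most that of $y$. Write $u\nxt v$ if, for some $k$, the point $u$ has phase $k$, the point $v$ has phase $k+1$, and $v\preceq_{i_k}u$. In that case the tiles $d$ of $u$ and $d'$ of $v$ satisfy $(d,d')\in\mathsf V$.

\begin{lem}\label{lem:turn}
If $u\nxt v$, then $v\nxt v'$ for some $v'$.
\end{lem}
\begin{proof}
Let $u$ have phase $k$. By (A4) there is a triple $[u,y,z]_k$ in $R$ with $y$ of colour $\alpha$ and $z$ of colour $\gamma_k$. Apply (S2) to it at position $i_k$. We get a triple $[v,y',z']_k$ with $y\preceq y'$ and $z\preceq_{j_k}z'$. So $y'$ has colour $\alpha$ or $\beta$, and $z'$ has colour $\gamma_k$ or $\eta_k$. By (F2), $y'$ has colour $\beta$.

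Now apply (S2) to this new triple at position $j_k$, using $z\preceq_{j_k}z'$. We get a triple $[v',y'',z]_k$ with $y'\preceq y''$ and $v\preceq_{i_k}v'$. Then $y''$ has colour $\beta$. The colour of $v'$ is comparable with that of $v$, so $v'$ has phase $k$, $k+1$ or $k+2$. By (F3) it has phase $k+2$. Since $\preceq_{i_{k+1}}$ is the converse of $\preceq_{i_k}$, we have $v\nxt v'$. \qed
\end{proof}

A \emph{row} is a sequence $x_0,\dots,x_n$ of points with tile colours such that for each $r<n$ there is a triple $(x_r,y,x_{r+1})\in R$ with $y$ of colour $m$. By (F1), all points of a row have the same phase, and consecutive tiles are related by $\mathsf H$.

\begin{lem}\label{lem:copy}
Let $x_0,\dots,x_n$ be a row of phase $k$. Suppose that $x_0\nxt v$ if $k$ is even, and that $x_n\nxt v$ if $k$ is odd. Then there is a row $x'_0,\dots,x'_n$ with $x_r\nxt x'_r$ for all $r$.
\end{lem}
\begin{proof}
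For even $k$, put $x'_0=v$. Given $x'_r\preceq_1x_r$ of phase $k+1$, with $r<n$, apply (S2) at position $1$ to $(x_r,y,x_{r+1})$. We get a triple $(x'_r,y',x'_{r+1})$ with $y\preceq y'$ and $x_{r+1}\preceq_3x'_{r+1}$. Then $y'$ has colour $m$, so $x'_{r+1}$ has phase $k+1$ by (F1). Hence $x_{r+1}\nxt x'_{r+1}$. For odd $k$, put $x'_n=v$ and argue in the same way from right to left, exchanging positions $1$ and $3$. \qed
\end{proof}

\begin{lem}\label{lem:force}
If $w$ is initial and $A_w$ is not eliminable over $\Phi_0$, then some tiling extends $w$.
\end{lem}
\begin{proof}
Let $w=w_0\cdots w_l$. Lemma~\ref{lem:pres} gives a directed simulation on a $\Phi_0$-model and points $x\preceq y$ with $x\models A_w$ and $y\not\models A_w$. The point $x$ has colour $(w_0,0)$. Since $B_w$ is negation-free, $y\models B_w$, and hence $y\models q$. So the colour of $y$ is strictly above $(w_0,0)$, and $y$ has phase $1$ or $3$. Phase $3$ would require a tile $d$ with $(d,w_0)\in\mathsf V$. Therefore $x\nxt y$.

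Fix $n\geq l$. By $x\models B_w$ and (F1), there is a row of phase $0$ that starts at $x$ and has tiles $w_0,\dots,w_l$. By (A3) and (F1) it extends to a row $x_{0,0},\dots,x_{n,0}$. We construct rows $x_{0,k},\dots,x_{n,k}$ for all $k\in\mathbb N$, with $x_{r,k}\nxt x_{r,k+1}$ for all $r\leq n$. Row $1$ is given by Lemma~\ref{lem:copy} with $v=y$. Suppose that rows $k-1$ and $k$ are given. By Lemma~\ref{lem:turn}, each end of row $k$ has a $\nxt$-successor, so Lemma~\ref{lem:copy} gives row $k+1$.

The tiles of these points form a correct tiling of $\{0,\dots,n\}\times\mathbb N$ whose bottom row begins with $w$. As $n$ was arbitrary, K\"onig's lemma gives a tiling of $\mathbb N^2$ extending $w$. \qed
\end{proof}

\begin{lem}\label{lem:model}
If some tiling extends $w$, then there is a $\Phi_0$-model with a directed simulation that does not preserve $A_w$.
\end{lem}
\begin{proof}
Let $\tau$ be the tiling. The model has points $m,\alpha,\beta$ of the colours so named. For all $n,k\in\mathbb N$ it has points $g_{n,k}$, $e_{n,k}$, $f_{n,k}$ of colours $(\tau(n,k),k)$, $\gamma_k$, $\eta_k$ respectively, where $k$ is read modulo $4$ as a phase. Letters outside $P$ are false. Let $\preceq$ be the least reflexive relation with
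\[
\alpha\preceq\beta,\qquad g_{n,k+1}\preceq_{i_k}g_{n,k},\qquad e_{n,k}\preceq_{j_k}f_{n,k}.
\]
Each of these pairs is strictly increasing in colour, so $\preceq$ is a partial order satisfying (S1). The points strictly $\preceq_{i_k}$-below $g_{n,r}$ are the existing points $g_{n,r\pm1}$ if $r$ and $k$ have the same parity. Otherwise there are none.

Let $R_1$ be the downward closure under $\sqsubseteq$ of the triples
\[
(g_{n,k},m,g_{n+1,k}),\quad[g_{n,k},\alpha,f_{n,k}]_k,\quad[g_{n,k+1},\beta,f_{n,k}]_k,\quad[g_{n,k+2},\beta,e_{n,k}]_k .
\]
Obtain $R$ from $R_1$ by deleting the triples with forbidden colours. We claim:
\begin{equation}\label{eq:dom}
\text{for all $s\in R_1$ and all $i$, there is $t\in R$ with $s\sqsubseteq t$ and $t_i=s_i$.}
\end{equation}
Only deleted triples $s$ need to be checked.

The deleted triples with $m$ in the middle are the triples $(g_{n,k},m,g_{n+1,k'})$ with $k$ odd and $|k-k'|=1$. For $i=1,2$ take $t=(g_{n,k},m,g_{n+1,k})$. For $i=3$ take $t=(g_{n,k'},m,g_{n+1,k'})$.

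Every triple of $R_1$ without $m$ contains $e_{n,k}$ or $f_{n,k}$ for exactly one pair $n,k$. Fix this pair, and write $e$, $f$, $g_r$ for $e_{n,k}$, $f_{n,k}$, $g_{n,r}$. With $y\in\{\alpha,\beta\}$ and $z\in\{e,f\}$, the triples in question are
\[
[g_r,\alpha,z]_k\ \ (|r-k|\leq1),\qquad[g_{k+1},y,z]_k,\qquad[g_r,y,e]_k\ \ (k+1\leq r\leq k+3).
\]
Exactly three of them are deleted:
\[
[g_{k+1},\alpha,e]_k,\qquad[g_{k+1},\alpha,f]_k,\qquad[g_{k+1},\beta,e]_k .
\]
For $i=i_k$, the triple $t=[g_{k+1},\beta,f]_k$ serves for all three. For the other two positions take, respectively,
\[
[g_k,\alpha,e]_k,\qquad[g_k,\alpha,f]_k,\qquad[g_{k+2},\beta,e]_k .
\]
This proves (\ref{eq:dom}).

Now let $t\in R$ and $v\preceq_i t_i$. Replacing $t_i$ by $v$ gives a member of $R_1$, and (\ref{eq:dom}) supplies the triple required by (S2). So $\preceq$ is a directed simulation. The sequents (A1) and (A2) are true by construction. The triples $(g_{n,k},m,g_{n+1,k})$ and $[g_{n,k},\alpha,e_{n,k}]_k$ belong to $R$, so (A3) and (A4) are true. Finally, $g_{0,0}\models A_w$ and $g_{0,0}\preceq g_{0,1}$, while $g_{0,1}\models q$. \qed
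\end{proof}

\begin{thm}\label{thm:undec}
There is a finite set $\Phi_0$ of assumptions, containing negation only in the subformula $\neg q$, such that eliminability over $\Phi_0$ is $\Sigma^0_1$-complete. This holds already for formulae $B\wedge\neg q$ with $B$ negation-free.
\end{thm}
\begin{proof}
The problem is in $\Sigma^0_1$, since one can search for an equivalent formula and for derivations of the equivalence. By Lemmas~\ref{lem:pres}, \ref{lem:force} and~\ref{lem:model}, for initial $w$ the formula $A_w$ is eliminable over $\Phi_0$ iff no tiling extends $w$. Now apply Lemma~\ref{lem:tiles}. \qed
\end{proof}

\begin{cor}\label{cor:size}
There is no computable function $f$ such that every formula $B\wedge\neg q$ of length $n$ which is eliminable over $\Phi_0$, with $B$ negation-free, has over $\Phi_0$ a negation-free equivalent of length at most $f(n)$.
\end{cor}
\begin{proof}
In an equivalent formula, letters occurring neither in the input nor in $\Phi_0$ can be replaced by $\bot$. Such an $f$ would therefore leave a computable finite list of candidates. Each can be tested by Theorem~\ref{thm:known}(a), contradicting Theorem~\ref{thm:undec}. \qed
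\end{proof}

\begin{remark}
The method of \cite{LM14} removes every negation from $\Phi_0$ and from all these formulae with one fresh letter $p_q$ and two assumptions, $q\wedge p_q\Imp\bot$ and $\top\Imp q\vee p_q$. By Corollary~\ref{cor:size}, the saving in length due to this one letter has no computable bound.
\end{remark}

\section{Some Variants of $\BFNL$}

We first note that the constants are inessential in Section 3. Over $\Phi_0$, the formula $\bot$ is equivalent to $p_m\wedge p_o$, and $\top$ is equivalent to $\bigvee_cp_c$. Hence Theorem~\ref{thm:undec} and Corollary~\ref{cor:size} also hold if the equivalent formula is required to be a formula of $\mathsf{DFNL}$.

Next, let $\mathbf L$ be a calculus obtained from $\BFNL$ by any combination of the following additions, all considered in \cite{LM14}:
\begin{itemize}
\item empty antecedents, which give the system $\mathsf{BFNL^*}$;
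\item exchange, which makes the product commutative;
\item a unit $1$ for the product;
\item a residuated pair of modalities $\Diamond,\Box^\downarrow$, with any of the axioms $A\Imp\Diamond A$, $\Diamond\Diamond A\Imp\Diamond A$ and $\Diamond A\Imp\neg\Diamond\neg\Diamond A$.
\end{itemize}
A formula $A$ is \emph{eliminable in $\mathbf L$ over $\Phi$} if $\Phi\vdash_{\mathbf L}A\Leftrightarrow B$ for some negation-free formula $B$ of $\mathbf L$. Thus $B$ may contain the added connectives.

\begin{lem}\label{lem:var}
If some tiling extends $w$, then $A_w$ is not eliminable in $\mathbf L$ over $\Phi_0$.
\end{lem}
\begin{proof}
Take the model of Lemma~\ref{lem:model}. Add the mirror image $(x,z,y)$ of each triple $(x,y,z)$. Add a point $o$ of colour $o$, related by $\preceq$ only to itself, and add the triples $(x,o,x)$ and $(x,x,o)$ for all points $x$, including $o$.

A forbidden triple has $m$, $\alpha$ or $\beta$ in the middle and a tile colour at another position. No new triple is of this kind, so we still have a $\Phi_0$-model. Condition (S2) holds for the mirror images because $\preceq_2$ and $\preceq_3$ coincide. For $(x,o,x)$ it is trivial at position $2$, and at positions $1$ and $3$ it is met by $(v,o,v)$. The triples $(x,x,o)$ are symmetric. So $\preceq$ is still a directed simulation, and it does not preserve $A_w$.

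The product on the powerset of this model is commutative and has unit $\{o\}$. Interpret $1$ and the empty antecedent by $\{o\}$, and interpret $\Diamond$ and $\Box^\downarrow$ by the identity map. Then all axioms and rules of $\mathbf L$ are sound. The relation $\preceq$ preserves $1$, and hence, by induction, all negation-free formulae of $\mathbf L$. So $A_w$ is equivalent to none of them. \qed
\end{proof}

If $w$ is initial and no tiling extends it, then $A_w$ is eliminable over $\Phi_0$ in $\BFNL$ by Lemma~\ref{lem:force}, and therefore also in $\mathbf L$. Derivability in $\mathbf L$ is recursively enumerable. With Lemmas~\ref{lem:tiles} and~\ref{lem:var}, this proves our last theorem.

\begin{thm}
For each calculus $\mathbf L$ as above, in particular for $\mathsf{BFNL^*}$, eliminability in $\mathbf L$ over $\Phi_0$ is $\Sigma^0_1$-complete.
\end{thm}

The upper bounds of Theorem~\ref{thm:dec} extend to $\BFNL$ with exchange alone, which is complete for the models closed under mirror images. This is a first-order condition preserved by disjoint unions, so Lemma~\ref{lem:pres} holds for these models. The constructions of $\overline{\mf M}$, $\mf K$ and $\mf K^\dag$ treat positions $2$ and $3$ alike, so they preserve the condition. In Lemma~\ref{lem:sat}, one requires that a triple and its mirror image both be coherent, and puts both into the model.

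We do not know whether eliminability over negation-free assumptions is decidable with empty antecedents or with the constant $1$. The proof in Section 2 does not apply as it stands, because the downward closure $\overline R$ need not satisfy the unit laws. We also leave open the corresponding question for the modal extensions, and the optimal length of negation-free equivalents in the cases covered by Theorem~\ref{thm:dec}.

\end{document}
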